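# A Note on the Optimal Cost of Evaluating PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes risk certificate needs a high-probability bound on the in-sample Gibbs risk. Biggs (2022) showed that one pass over the $m$ examples can be enough. This note determines how much further the cost can fall. For Gaussian linear classifiers on binary features, at a fixed risk level, nearly matching the exact PAC-Bayes bound takes $\Theta(m\log(1/\delta))$ reads of single entries of the data matrix. Over a wide range, both the dimension and the KL divergence drop out. The lower bound covers all adaptive methods, and the upper bound extends to deep sign networks.

## 1 Overview

Take a dataset $s=(z_1,\dots,z_m)$, a loss $\ell\in[0,1]$, and a posterior $\rho$ with KL divergence $K$ from the prior. PAC-Bayes bounds are computed from the Gibbs risk $L_s(\rho)=\frac1m\sum_j\mathbb E_{H\sim\rho}\,\ell(H,z_j)$. Langford and Caruana (2001) bound this quantity using many passes over the data. Biggs (2022), sharpening a result of Biggs and Guedj (2022), removed a factor $m$ from the cost.

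Write $\Lambda=\log(1/\delta)$, let $\mathrm{kl}$ be the Bernoulli relative entropy, and put $\mathrm{kl}^{-1}(u,\kappa)=\sup\{p:\mathrm{kl}(u,p)\le\kappa\}$.

**Theorem 1 (Biggs, 2022, Theorems 2 and 4).** *Let $\bar X$ be the average of $M$ independent variables in $[0,1]$. With probability at least $1-\delta$,*
$$\mathbb E\bar X\le \mathrm{kl}^{-1}(\bar X,\Lambda/M).$$
*In particular, $n$ passes with a fresh posterior draw at each evaluation bound $L_s(\rho)$, with $M=nm$.*

Biggs also suggests sub-sampling. If $L_s(\rho)\le q$ and each evaluation uses an independent random example, the bound $q+\varepsilon$ is certified after a number of evaluations of order
$$T:=q\Lambda/\varepsilon^2 .$$
Each evaluation still reads a whole example and uses every weight. The question here is whether that is necessary.

**Counting reads.** Consider linear classifiers on $x\in\{\pm1\}^d$ with the zero-one loss, prior $\mathcal N(0,I)$ and posterior $\rho=\mathcal N(\mu,I)$, so that $K=\|\mu\|^2/2$. Labels are given for free and absorbed into the rows $x$. The Gibbs loss of a row is $\Phi(-\langle\mu,x\rangle/\sqrt d)$, where $\Phi$ is the normal distribution function. The better of exact evaluation and sub-sampling reads order $d\min\{m,T\}$ entries.

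A *certifier* is a randomised algorithm that knows $\rho,m,q,\varepsilon,\delta$, adaptively reads entries of the $m\times d$ data matrix, and outputs a number $U$. It must satisfy two conditions:

- $\mathbb P(U\ge L_s(\rho))\ge1-\delta$ for every dataset;
- $\mathbb P(U\le q+\varepsilon)\ge3/4$ for every dataset with $L_s(\rho)\le q$.

Its cost is its largest expected number of reads on a dataset with $L_s(\rho)\le q$. Let $R(\rho)$ be the infimum of the costs of all certifiers.

Throughout, $\delta\le1/10$, $q\le1/4$ and $0<\varepsilon\le q/2$. Positive constants $c,C$ are absolute, while $c_q$ may depend on $q$.

**Theorem 2 (Main Result).** *Suppose $24\log(1/q)\le K\le d$. Let $\rho_*$ be the posterior with $\mu=\sqrt{2K/d}\,(1,\dots,1)$.*

*(a) If $m\ge16T$, then $R(\rho_*)\ge c\,KT/\log(1/q)$.*

*(b) If $md\ge4KT/q$, then $R(\rho_*)\ge c_q\,KT$.*

*(c) For every $m$ and every $\mu$ with $\|\mu\|^2/2=K$, we have $R(\rho)\le C\,KT/\log(1/q)$.*

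Parts (a) and (c) match in every parameter. Part (b) covers several passes. At fixed $q$, the accuracy of $n$ passes ($T=nm$) costs $\Theta(nmK)$ reads for all $n\le qd/(4K)$. At the end of that range the cost is already proportional to the size of the data matrix.

A larger $K$ makes each evaluation dearer, but it also widens the PAC-Bayes bound, so less accuracy is needed. The two effects cancel. Put
$$F(u)=\mathrm{kl}^{-1}\Big(u,\ \frac{K+\log(2\sqrt m/\delta)}{m}\Big).$$
For i.i.d. data, the PAC-Bayes-kl theorem (Maurer, 2004) and a union bound show that $F(\min\{U,1\})$ bounds the out-of-sample Gibbs risk with probability at least $1-2\delta$.

**Corollary 3.** *Let $\gamma\in(0,1]$ and $C\gamma^{-2}\log(m/\delta)\le K\le\min\{d,\,qm/C\}$. Choose $\varepsilon$ so that the certified gap grows by a factor $1+\gamma$, that is, $F(q+\varepsilon)-q=(1+\gamma)(F(q)-q)$. Then*
$$\sup_{\|\mu\|^2/2=K}R(\rho)=\Theta\Big(\frac{m\log(1/\delta)}{\gamma^2\log(1/q)}\Big).$$

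The closest lower bound is that of Lee and Valiant (2021), for estimating the proportions in a mixture of two kinds of coin. Part (a) embeds their hard instance. Lemma 5 is a version of their bound, included with a short direct proof. Their algorithm, like the one for (c), abandons unpromising coins early. It assumes a gap between the biases, whereas a certifier must be valid at all margins.

Sampling coordinates to estimate inner products is standard in sublinear learning (Clarkson, Hazan and Woodruff, 2012). Here the sampling error is converted exactly into the posterior's own Gaussian noise, so Theorem 1 applies with no bias. The conversion uses the Poisson acceptance step from the Bernoulli factory literature, in a form close to that of Chen, Chewi, Daskalakis and Rakhlin (2026).

Section 2 proves these results. Section 3 treats deep networks, and gives three settings in which reading whole examples is optimal.

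## 2 Proof of Theorem 2

We use the standard inequalities
$$\frac{(u-v)^2}{2\max\{u,v\}}\le\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)},\qquad \mathrm{kl}^{-1}(u,\kappa)\le u+\sqrt{2u\kappa}+2\kappa. \tag{1}$$
In Theorem 1, suppose $\mathbb E\bar X\le q$ and $M\ge25T$. Chebyshev's inequality gives $\bar X\le q+2\sqrt{q/M}\le q+2\varepsilon/5$ with probability at least $3/4$. Then (1) gives
$$\mathbb P\big(\mathrm{kl}^{-1}(\bar X,\Lambda/M)\le q+\varepsilon\big)\ge3/4. \tag{2}$$

For lower bounds we may assume that no entry is read twice. The *transcript* of an algorithm consists of its random seed and the positions and values it reads. Call two laws $P_0,P_1$ on datasets *$\beta$-close* if, for every $B$ and every algorithm making at most $B$ reads, the transcript laws satisfy $\mathrm{KL}(P_0\|P_1)\le\beta B$.

**Lemma 4 (Change of measure).** *If $P_0,P_1$ are $\beta$-close and*
$$P_0\big(L_s(\rho)>q\big)\le\delta,\qquad P_1\big(L_s(\rho)\le q+\varepsilon\big)\le\delta, \tag{3}$$
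*then $R(\rho)\ge\Lambda/(250\beta)$. Condition (3) holds if $m\ge16T$ and the rows are i.i.d., with mean Gibbs loss $q-\varepsilon/2$ under $P_0$ and $q+3\varepsilon/2$ under $P_1$.*

*Proof.* Take a certifier of cost $R'$. Stop it and output $U=1$ if it attempts more than $10R'$ reads. Its output remains a valid bound. By Markov's inequality, the event $A=\{U\le q+\varepsilon\}$ has $P_0(A)\ge\frac34-\frac1{10}-\delta\ge\frac12$. Also $P_1(A)\le2\delta$. Data processing gives
$$10\beta R'\ge\mathrm{kl}(P_0(A),P_1(A))\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge\Lambda/25 .$$
For the last claim, Hoeffding's kl bound and (1) bound both probabilities in (3) by $\exp(-m\varepsilon^2/(16q))$. ∎

**Lemma 5 (Mixtures of coins, after Lee and Valiant).** *Let rows be independently bad with probability $f$ under $P_0$ and $f+\Delta$ under $P_1$, and good otherwise. Given these types, let the entries be independent signs, with mean $\theta$ in good rows and $-\theta$ in bad rows. If $0<f\le\frac14$, $0\le\Delta\le\frac38$ and $0<\theta\le\frac12$, then $P_0,P_1$ are $(11\Delta^2\theta^2/f)$-close.*

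*Proof.* Let $n_j$ count the entries read in row $j$, and let $\lambda_j$ be their likelihood ratio, bad against good. On transcripts,
$$\frac{dP_1}{dP_0}=\prod_j(1+u_j),\qquad u_j=\frac{\Delta(\lambda_j-1)}{f\lambda_j+1-f}\ge-\frac12 .$$

Let $P^j$ be $P_0$ conditioned on row $j$ being good, with expectation $\mathbb E^j$. On transcripts, $dP_0/dP^j=f\lambda_j+1-f$ and $\mathbb E^j\lambda_j=1$. It follows that $\mathbb E_0u_j=0$.

Under $P^j$, each new entry of row $j$ is independent of the past and has mean $\theta$. Wald's identity therefore gives
$$\mathbb E^j[-\log\lambda_j]=\theta\log\frac{1+\theta}{1-\theta}\;\mathbb E^jn_j\le\frac{4\theta^2}{1-f}\,\mathbb E_0n_j .$$

We have $f\lambda+1-f\ge f(\lambda+1)$ and
$$\lambda-1-\log\lambda=\int_1^\lambda\frac{v-1}{v}\,dv\ge\frac{(\lambda-1)^2}{2(\lambda+1)}.$$
Combining these facts,
$$\mathbb E_0u_j^2=\Delta^2\,\mathbb E^j\frac{(\lambda_j-1)^2}{f\lambda_j+1-f}\le\frac{2\Delta^2}{f}\,\mathbb E^j[\lambda_j-1-\log\lambda_j]\le\frac{11\Delta^2\theta^2}{f}\,\mathbb E_0n_j .$$

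Finally, $-\log(1+u)\le-u+u^2$ for $u\ge-\frac12$. Hence $\mathrm{KL}(P_0\|P_1)\le\sum_j\mathbb E_0u_j^2$, and $\sum_jn_j\le B$ completes the proof. ∎

The upper bounds rest on the next lemma. Running times count real arithmetic, elementary functions, memory accesses, and uniform or Gaussian variates at unit cost. We write $\varphi=\Phi'$.

**Lemma 6 (Exact Gaussian sampling).** *Given $a\ge0$ and i.i.d. samples in $[-1,1]$ with unknown mean $\theta$, one can draw exactly from $\mathcal N(a\theta,1)$. In expectation this takes at most $8a(1+a)$ samples and time $O(1+a^2)$.*

*Proof.* Randomly round each sample to a sign with the same mean. First suppose $a\le1$, and repeat the following round until it accepts.

1. Draw $G\sim\mathcal N(a,1)$, and reject if $G\le0$.
2. Draw a uniform sign $\omega$ and a $\mathrm{Poisson}(2aG)$ number of samples.
3. Accept and output $\omega G$ if all these samples equal $\omega$.

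Given $G>0$ and $\omega$, the acceptance probability is $e^{-aG(1-\omega\theta)}$. A round therefore outputs $y$ with density
$$\tfrac12\varphi(|y|-a)\,e^{-a|y|+a\theta y}=\tfrac12e^{-a^2(1-\theta^2)/2}\,\varphi(y-a\theta).$$
So the output has the required law, and the expected number of rounds is at most $2\sqrt e$. A round uses $2a\,\mathbb E\max\{G,0\}\le2.2a$ samples on average. By Wald's identity the expected total is at most $8a$.

For $a>1$, put $J=\lceil a^2\rceil$. Add $J$ independent outputs with parameter $a/\sqrt J$, and divide by $\sqrt J$. This uses at most $8a\sqrt J\le8a(1+a)$ samples on average. ∎

*Proof of Theorem 2.* Put $a=\sqrt{2K}$. Under $\rho_*$, a row whose entries average $\bar x$ has Gibbs loss $\Phi(-a\bar x)$. Let $\psi(\eta)$ be the mean of this loss when the entries are independent signs with mean $\eta$.

Then $\psi(\eta)=\mathbb P(G+a\bar x\le0)$ for an independent standard Gaussian $G$. By Hoeffding's lemma, $G+a(\bar x-\eta)$ is sub-Gaussian with variance proxy $1+a^2/d\le3$. Thus $\psi(\eta)\le e^{-K\eta^2/3}$ for $\eta\ge0$. Set
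$$\theta=\sqrt{3\log(4/q)/K}\le\tfrac12,\qquad g=\psi(\theta)\le q/4 .$$
By symmetry, $\psi(0)=\frac12$ and $\psi(-\theta)=1-g$.

**(a)** Use the laws of Lemma 5 with
$$f=\frac{q-\varepsilon/2-g}{1-2g}\in[q/2,\,q],\qquad \Delta=\frac{2\varepsilon}{1-2g}\le\frac{16\varepsilon}{7}\le\frac27 .$$
The mean Gibbs losses are $q-\varepsilon/2$ and $q+3\varepsilon/2$. The laws are $\beta$-close with $\beta\le C\varepsilon^2\log(1/q)/(qK)$, so Lemma 4 gives the claim.

**(b)** By continuity, choose $\eta_0,\eta_1\in[0,\theta]$ with $\psi(\eta_0)=q-\varepsilon/2$ and $\psi(\eta_1)=q+3\varepsilon/2$. Under $P_i$, let all $md$ entries be independent signs with mean $\eta_i$.

Put $Y=\frac ad\sum_{k\ge2}x_k$. Differentiating the product measure one coordinate at a time gives
$$-\psi'(\eta)=\frac d2\,\mathbb E\big[\Phi(-Y+\tfrac ad)-\Phi(-Y-\tfrac ad)\big]\ge a\,\mathbb E\,\varphi(|Y|+1).$$
For $\eta\in[0,\theta]$ we have $\mathbb EY^2\le6\log(4/q)+2$. Markov's inequality then gives $-\psi'(\eta)\ge c_qa$, so $|\eta_0-\eta_1|\le2\varepsilon/(c_qa)$. By (1) and the chain rule, the laws are $\beta$-close with
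$$\beta=\tfrac43(\eta_0-\eta_1)^2\le3\varepsilon^2/(c_q^2K).$$

Changing one entry changes $L_s(\rho_*)$ by at most $a/(md)$. McDiarmid's inequality bounds both probabilities in (3) by $\exp(-\varepsilon^2md/(4K))\le\delta$. Lemma 4 again gives the claim.

**(c)** Fix a row $x$ with margin $t=\langle\mu,x\rangle/\sqrt d$. We construct a bit $X$ with mean exactly $\Phi(-t)/2$.

Draw a coordinate $k$ with probability $|\mu_k|/\|\mu\|_1$. The variable $\|\mu\|_1\operatorname{sign}(\mu_k)x_k/(a\sqrt d)$ costs one read, lies in $[-1,1]$, and has mean $t/a$. Let $J=\lceil a^2\rceil$. Apply Lemma 6 with parameter $a/\sqrt J$ and divide by $\sqrt J$. This produces an $\mathcal N(t/J,1/J)$ variable for $O(1)$ expected reads. Summing such variables simulates a Brownian motion $V$ with drift $t$ at the times $1/J,2/J,\dots,1$.

Put $\tau=\sqrt{\log(1/q)}>1$, and kill the path when it meets the line $u\mapsto1/\tau+\tau u/2$. A Brownian bridge of duration $h$, whose ends lie $\alpha,\alpha'>0$ below a line, meets it with probability $e^{-2\alpha\alpha'/h}$, whatever the drift. We can therefore decide exactly, after each step, whether the path has been killed, and stop if it has.

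By the same formula, the survival probability given $V_1=y\le0$ is
$$S(y)=1-\exp\Big(-\frac2\tau\Big(\frac1\tau+\frac\tau2-y\Big)\Big)>\frac12 .$$
If the path survives and $V_1\le0$, set $X=1$ with probability $1/(2S(V_1))$. In all other cases set $X=0$. Then $\mathbb EX=\frac12\mathbb P(V_1\le0)=\frac12\Phi(-t)$.

Generate $M=\lceil50T\rceil$ such bits from independent uniformly chosen rows, and output $U=2\,\mathrm{kl}^{-1}(\bar X,\Lambda/M)$. This is a certifier by Theorem 1 and by (2), applied with $q/2$ and $\varepsilon/2$.

It remains to bound the cost when $L_s(\rho)\le q$. If $t\ge\tau$, the path starts $1/\tau$ below the line and approaches it with drift at least $\tau/2$. Its mean hitting time is at most $2/\tau^2$, so it takes at most $1+2J/\tau^2$ steps on average.

Rows with $t<\tau$ take at most $J$ steps. Since $\Phi(-\tau)\ge\varphi(\tau)/(2\tau)$, their proportion in the dataset is at most
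$$q/\Phi(-\tau)\le C\tau e^{-\tau^2/2}=O(\tau^{-2}).$$
Each bit therefore costs $O(1+K/\tau^2)=O(K/\log(1/q))$ expected reads. ∎

*Proof of Corollary 3.* Let $\kappa$ be the second argument of $\mathrm{kl}^{-1}$ in $F$. For large $C$, we have $K/m\le\kappa\le2K/m\le q$. Pinsker's inequality gives $F(q)-q<0.36$, so $\varepsilon$ exists. By (1), $F(q)-q=\Theta(\sqrt{q\kappa})$ and $F(q)\le5q$.

Joint convexity of $\mathrm{kl}$ makes $F$ concave, with $F(0)\ge0$ and $F(1)=1$. Its chord over $[q,q+\varepsilon]$ therefore has slope between $(1-F(q))/(1-q)\ge0.39$ and $F(q)/q\le5$. Hence
$$\varepsilon=\Theta\big(\gamma\sqrt{qK/m}\big),\qquad T=\Theta\big(m\Lambda/(\gamma^2K)\big).$$
For large $C$ the hypotheses give $\varepsilon\le q/2$ and $m\ge16T$. They also give $q\ge1/m$, and so $K\ge24\log(1/q)$. Apply Theorem 2(a) and (c). ∎

## 3 Deep Networks and Other Posteriors

The KL divergence also controls the cost of evaluating a deep network. Consider a layered, fully connected network with $W$ weights and no weight sharing. Each unit applies an activation function, computable in constant time, to a weighted sum of the previous layer. Biases are represented by constant units.

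The prior is $\mathcal N(0,I)$; a different prior scale for each unit can be absorbed into its activation. The posterior is any Gaussian with diagonal covariance.

Call a layer, possibly the input layer, *binary* if its values are always $\pm1$. Let $N$ count the units in the output layer and in all non-binary layers. Assume that the loss is computed from the outputs and the label in time $O(N)$.

**Theorem 7 (Exact loss sampling).** *After $O(W)$ preprocessing of the posterior, one can draw exactly from the law of $\ell(H,z)$, $H\sim\rho$, for any example $z$, in expected time $O(N+K)$.*

The $n$-pass bound of Theorem 1 thus costs $O(W+nm(N+K))$ in place of $O(nmW)$. By (2), the accuracy in Corollary 3 costs
$$O\big(W+(1+N/K)\,m\Lambda/\gamma^2\big).$$
For sign networks (Letarte et al., 2019) with binary inputs and one output, $N=1$ at every depth and width. This class includes linear classifiers, so its worst-case number of reads is determined up to the factor $\log(1/q)$.

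*Proof.* Consider a unit $i$ with input $x\in\mathbb R^r$, weight means $\mu_k$ and variances $\sigma_k^2$. Its share of $K$ is
$$K_i=\tfrac12\sum_k(\mu_k^2+\sigma_k^2-1-\log\sigma_k^2).$$
Given $x$, its pre-activation has law $\mathcal N(\langle\mu,x\rangle,\sum_k\sigma_k^2x_k^2)$, independently of the rest of its layer. This is the local reparameterisation of Kingma, Salimans and Welling (2015). We first sample from this law in expected time $O(1+K_i)$, and then assemble the network.

Discrete distributions are sampled in constant time from alias tables, which take linear time to build (Vose, 1991). Everything depending only on the posterior is precomputed. When $\mu=0$, the calls to Lemma 6 below are replaced by a standard Gaussian draw.

**Binary input.** The variance $v=\sum_k\sigma_k^2$ is known. If $v<r/2$, Jensen's inequality gives $r\le11K_i$, and we request all of $x$.

Otherwise, draw $k$ with probability proportional to $|\mu_k|$, and apply Lemma 6 to the samples $\operatorname{sign}(\mu_k)x_k$ with $a=\|\mu\|_1/\sqrt v$. Multiply the output by $\sqrt v$. Here $a^2\le4K_i$ and $8a(1+a)\le\frac12+40a^2$. In either case, for every $x$,
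$$\mathbb E[\text{number of coordinates requested}]\le\tfrac12+160K_i. \tag{4}$$

**Non-binary input.** Here all of $x$ is available. Repeated linear-time selection finds nested sets $A_0,A_1,\dots$, where $A_j$ holds the $\min\{2^j,r\}$ coordinates of largest magnitude. Build an alias table with weights $x_k^2$ on each block $A_{j+1}\setminus A_j$. For each $j$, also build a table over the blocks outside $A_j$. This takes time $O(r)$, once for the whole layer.

The set $E=\{k:\sigma_k^2\notin[\frac12,2]\}$ has at most $11K_i$ elements. Let $A$ be the smallest $A_j$ with at least $\min\{2|E|,r\}$ elements, so $|A|\le1+4|E|$. Let $x'$ be $x$ with the coordinates in $A$ set to zero, and put $\nu=\|x'\|$. If $\nu=0$, sample directly using the coordinates in $A$.

Otherwise, put $\tilde\sigma_k^2=\frac12$ on $E$ and $\tilde\sigma_k^2=\sigma_k^2$ elsewhere. The required law is that of the sum of three independent variables:
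$$Y_1\sim\mathcal N\Big(\sum_{k\in A}\mu_kx_k,\ \sum_{k\in A}\sigma_k^2x_k^2+\sum_{k\in E\setminus A}(\sigma_k^2-\tfrac12)x_k^2\Big),$$
$$Y_2\sim\mathcal N\big(\langle\mu,x'\rangle,\ \nu^2/4\big),\qquad Y_3\sim\mathcal N\Big(0,\ \sum_k(\tilde\sigma_k^2-\tfrac14)x_k'^2\Big).$$

The variance of $Y_1$ is non-negative. Indeed, $A\setminus E$ has at least $|E|$ coordinates, each with $\sigma_k^2\ge\frac12$ and with $x_k^2$ at least as large as any outside $A$. So $Y_1$ can be drawn directly in time $O(1+K_i)$.

For $Y_2$, draw $k$ with probability $p_k=\frac12(\mu_k^2/\|\mu\|^2+x_k'^2/\nu^2)$. The variable $\mu_kx_k'/(p_k\|\mu\|\nu)$ lies in $[-1,1]$ and has mean $\langle\mu,x'\rangle/(\|\mu\|\nu)$. Apply Lemma 6 with $a=2\|\mu\|\le\sqrt{8K_i}$, and multiply by $\nu/2$.

For $Y_3$, write the variance as $\nu^2v$. Then $v$ is the mean of $\tilde\sigma_k^2-\frac14\in[\frac14,2]$ when $k$ has probabilities $x_k'^2/\nu^2$. So we can toss a coin with heads probability $p=(4v-1)/7$ in constant time.

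Now use the two-coin method of Gonçalves, Łatuszyński and Roberts (2017). On heads, return $0$. On tails, return $1$ with probability $\frac18$ and otherwise toss again. This takes at most $8$ tosses on average and gives a bit with mean
$$\frac{1-p}{1+7p}=\frac27\Big(\frac1v-\frac12\Big).$$
Propose $Y\sim\mathcal N(0,2)$, and accept it if a $\mathrm{Poisson}(7Y^2/4)$ number of these bits are all zero. Given $Y$, acceptance has probability $\exp(-\frac{Y^2}2(\frac1v-\frac12))$. An accepted value is therefore $\mathcal N(0,v)$, and a proposal is accepted with probability $\sqrt{v/2}\ge8^{-1/2}$. This gives $Y_3=\nu Y$ in constant expected time.

**The whole network.** Give each unit an independent random seed. Running every sampler, layer by layer, defines values with the correct joint law. We compute only those that are needed. Evaluate the non-binary layers and the output layer in order. Evaluate any other unit only when it is first requested, and store its value. This leaves the output unchanged.

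Let $M$ be the number of units evaluated. The seed of unit $i$ is untouched until that unit is first needed. So the other seeds determine whether it is evaluated, and they also determine its input vector. We may therefore apply (4) conditionally on the other seeds. Apart from at most $N$ units, every evaluated unit was requested by another evaluated unit, so
$$\mathbb EM\le N+\sum_i\mathbb P(i\text{ is evaluated})\big(\tfrac12+160K_i\big)\le N+\tfrac12\mathbb EM+160K.$$
As $M$ is bounded, $\mathbb EM\le2N+320K$. The same conditioning bounds the expected time by $O(N+\mathbb EM+K)=O(N+K)$. ∎

The last result shows that the term $N$, the diagonal covariance and the centred prior are each needed. Without them, the sub-sampled method of Biggs, which reads $O(dT)$ entries, can be optimal even when $K$ is tiny.

**Theorem 8 (When whole examples are needed).** *Let $d\ge3$ and $m\ge16T$. In each of the following settings, some Gaussian posterior over linear classifiers has $R(\rho)\ge c\,dT$.*

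1. *The features are real, the prior is $\mathcal N(0,I)$, the posterior covariance is $I$, and $K=\log(4/q)$.*
2. *The features are binary, the prior is $\mathcal N(0,I)$, the posterior covariance is a rank-one perturbation of $I$, and $K\le\frac12\log(200\,d\log(4/q))$.*
3. *The features are binary, and the prior and posterior both equal some $\mathcal N(\mu,I)$, so $K=0$.*

*Proof.* A good row is all ones. A bad row has one of its first $d'=d-1$ entries, chosen uniformly, replaced by a value $\zeta$. Put $t=\sqrt{2\log(4/q)}$ and $\mathbf e=d^{-1/2}(1,\dots,1)$. The margin of a row is the mean of $\langle H,x\rangle$ divided by its standard deviation.

1. Take $\mu=t\mathbf e$ and $\zeta=-d'$. Bad rows have margin $0$.
2. Take $b=1/(10\sqrt d)$, mean $b\mathbf e$, covariance $I-(1-b^2/t^2)\mathbf e\mathbf e^\top$, and $\zeta=-1$. Then $K\le\log(t/b)$, as required. For a bad row, the part of $x/\sqrt d$ orthogonal to $\mathbf e$ has squared norm $4d'/d^2\ge2/d$. Its margin is therefore at most $b\sqrt{d/2}<0.071$.
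3. Take $\mu=t\sqrt d\,(1,\dots,1,2-d)$ and $\zeta=-1$. Bad rows have margin $-t$.

In every case, good rows have margin $t$ and Gibbs loss at most $q/4$. Bad rows share a common Gibbs loss of at least $0.47$.

Under $P_i$, make rows independently bad with probability $f_i$, chosen to give the mean losses in Lemma 4. Then $q/2\le f_0<f_1\le0.94$ and $f_1-f_0\le5\varepsilon$.

Suppose $j<d'$ of the first $d'$ entries of a row have been read, and all were ones. The next of these entries equals $\zeta$ with probability $h_i=f_i/(d'-f_ij)$. These probabilities satisfy
$$h_1-h_0\le\frac{f_1-f_0}{d'(1-f_1)^2},\qquad h_1\ge\frac{f_1}{d'},\qquad 1-h_1\ge1-f_1 .$$
By (1), $\mathrm{kl}(h_0,h_1)\le C\varepsilon^2/(qd)$. Every other read returns $1$ under both laws. By the chain rule the laws are $C\varepsilon^2/(qd)$-close, and Lemma 4 completes the proof. ∎

The lower bounds concern the raw data matrix, with no precomputed summaries. The upper bounds count scalar operations, and no claim is made about speed on parallel hardware. Two questions about the dependence on $q$ remain open: its exact form when $T$ exceeds $m$, and whether deep sign networks also allow the saving of $\log(1/q)$.
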